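\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\algname}{\texttt{VA-LSVI-UCB++}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\btheta}{{\bm{\theta}}}
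\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Regret}{\mathrm{Regret}}

\title{\huge A Short Proof of Variance-Aware Regret in\\ Time-Inhomogeneous Linear MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit variance-dependent regret in linear Markov decision processes (MDPs) of dimension $d$ and horizon $H$. \citet{zhao2026} proved that their efficient algorithm \algname{} has regret
\[
\tO\Big(d\sqrt{H\cdot\min\{\Var_K^*,\Var_K^\pi\}}+d^5H^4\Big)
\]
over $K$ episodes, where $\Var_K^*$ and $\Var_K^\pi$ are the variances of the optimal and the played value functions accumulated along the trajectory. We give a short proof of this theorem for the same algorithm with the same parameters. The only concentration result we quote is Ville's maximal inequality. We compare each regression target with the estimate that was in force when the sample was drawn, and we discretize the logarithm of one scalar martingale. This removes the self-normalized Bernstein inequality, the truncated noise and the double induction from the argument. A single weighted telescoping sum then bounds the regret. The proof has explicit constants, and it shows that retuning the algorithm lowers the additive term to $\tO(d^4H^4)$.
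\end{abstract}

\section{Introduction}

Linear MDPs \citep{yang2019,jin2020} are a basic model of reinforcement learning (RL) with function approximation. For large $K$ their minimax regret is $d\sqrt{H^3K}$ up to logarithmic factors \citep{zhou2021,he2023,agarwal2023}. This rate is pessimistic when transitions are nearly deterministic, and one would like a bound that shrinks with the variance the learner actually meets.

\citet{zhao2026} obtained such a bound for \algname{}, a refinement of the algorithm of \citet{he2023}. Their leading term depends on the realized variance, and their additive term is polylogarithmic in $K$. The difficulty in the proof is a circularity. The regression weights dominate the variances only if the confidence sets are valid, and the confidence sets are valid only if the weights dominate the variances. They resolve it by decomposing three regression targets around the optimal value function, truncating the noise, applying the self-normalized Bernstein inequality of \citet{zhou2022} over three nets, and carrying four properties through a double induction. Two families of martingales and a partition of the episodes then give the regret. To our knowledge this is the only proof of the theorem, which leads us to ask:
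\begin{center}
\emph{Does the full guarantee of \algname{} follow from a short argument\\ that uses only scalar martingales?}
\end{center}

\begin{table}[t]
\centering
\caption{The two proofs of the regret bound of \algname{}. The lemma counts cover the main theorem only.}
\label{tab:comparison}
\vspace{4pt}
\footnotesize
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
\textbf{Ingredient} & \textbf{\citet{zhao2026}} & \textbf{This paper}\\
\midrule
Concentration results quoted & self-normalized Bernstein, Freedman & Ville\\
Reference in the decomposition & optimal value function & estimate at sampling time\\
Variance conditions & truncation, transfer to net points & checked at the realized parameter\\
Induction for confidence sets & double, four properties, three cases & single, one property, one case\\
Martingales in the regret analysis & $2H$ & $1$\\
Bonus summation & three sets of episodes & one Cauchy--Schwarz step\\
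Lemmas proved / quoted & $8$ / $6$ & $4$ / $1$\\
Additive term & $d^5H^4$ & $d^5H^4$, or $d^4H^4$ after retuning\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Main contributions.}
We show that it does. Theorem~\ref{thm:main} contains the regret, switching and running-time guarantees of \citet{zhao2026}, including their logarithmic factors. Table~\ref{tab:comparison} compares the two proofs.
\begin{itemize}
\item \textbf{One elementary concentration lemma.} Every probabilistic step is an instance of Lemma~\ref{lem:freedman}, whose proof takes one paragraph. Its range and variance conditions are checked after the data are seen, at the one parameter of interest.
\item \textbf{Predictable references.} We split the noise of sample $i$ around the algorithm's own estimate in episode $i$. The weight of that sample was built to dominate exactly the variances that result. One calculation covers all three regressions (Lemma~\ref{lem:accuracy}).
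\item \textbf{One gap and one martingale.} A single weighted telescoping sum controls both the regret and the excess of the weights over the true variances (Appendix~\ref{app:regret}).
\item \textbf{A smaller additive term.} The proof allows smaller regression weights $\bar\sigma_{k,h}$ than the original, which saves a factor of $d$ (Corollary~\ref{cor:retuned}).
\end{itemize}

\paragraph{Notation.}
Let $[n]=\{1,\dots,n\}$, $(x)_+=\max\{x,0\}$ and $\|\xb\|_{\bSigma}=\sqrt{\xb^\top\bSigma\xb}$. The point of $[a,b]$ nearest to $x$ is $[x]_{[a,b]}$, and $\preceq$ is the positive semidefinite order. Operations on functions and inequalities between them are pointwise. Lipschitz constants refer to the sup norm on the parameters. The symbol $\cO$ hides absolute constants, and $\tO$ also hides polylogarithmic factors in $d,H,K,1/\delta$.

\section{Related Work}

\paragraph{RL with linear function approximation.}
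Optimistic least-squares value iteration, and its analysis by covering the value functions, are due to \citet{jin2020}. Splitting a target into a part of low complexity and a part of low variance goes back to \citet{azar2017}. It is used for linear MDPs by \citet{hu2022}, \citet{he2023} and \citet{agarwal2023}, with the optimal value function as the reference. References that depend on the history appear inside the tabular algorithm of \citet{zhang2020}. Monotone estimates with rare updates come from \citet{he2023}, and the uncertainty-dependent weights from \citet{zhou2022}. The idea of proving sharp radii for all three regressions by induction on a single event belongs to \citet{zhao2026}. We retain these ideas, including the covering.

\paragraph{Variance-aware concentration.}
Confidence sets obtained from scalar concentration and a cover are standard under general function approximation. See \citet{agarwal2023} and \citet{zhao2024}, the latter of which also proves a variance-dependent regret bound. \citet{wagenmaker2022} apply Catoni estimators direction by direction in linear MDPs, and \citet{ziemann2024} gives a PAC-Bayesian route to self-normalized Bernstein bounds. Lemma~\ref{lem:freedman} is a uniform form of the inequality of \citet{freedman1975}, as stated by \citet{beygelzimer2011}. Its proof uses a variant of the influence function of \citet{catoni2012} and of the associated supermartingale \citep{wang2023}. Absorbing the variance of a nonnegative gap into its mean is a known device \citep{chen2021,zhao2026}. Our stage weights are a linear analogue of the powers of $1+1/H$ in \citet{azar2017} and \citet{jin2018}.

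\section{Preliminaries}

\paragraph{Episodic time-inhomogeneous MDPs.}
There are a measurable state space $\cS$, a finite action set $\cA$, unknown transition kernels $\PP_h$ and known rewards $r_h:\cS\times\cA\to[0,1]$ for $h\in[H]$. We write $[\PP_hf](s,a)$ for the mean of $f$ under $\PP_h(\cdot\mid s,a)$. The values of a deterministic policy $\pi$ and the optimal values lie in $[0,H]$, vanish at stage $H+1$, and satisfy
\[
V_h^\pi(s)=(r_h+\PP_hV_{h+1}^\pi)(s,\pi_h(s)),\qquad
Q_h^*=r_h+\PP_hV_{h+1}^*,\qquad V_h^*(s)=\max_aQ_h^*(s,a).
\]

\begin{definition}[Linear MDP]\label{def:linear}
There are a known map $\bphi:\cS\times\cA\to\RR^d$ with $\|\bphi\|_2\le1$ and unknown $\RR^d$-valued measures $\bmu_h$ such that, for every bounded measurable $f$, the vector $\wb_h(f)=\int f\,\mathrm{d}\bmu_h$ satisfies
\[
\PP_hf=\wb_h(f)^\top\bphi,\qquad \|\wb_h(f)\|_2\le\sqrt d\,\|f\|_\infty .
\]
\end{definition}
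This is the normalization of \citet{zhao2026}. They also assume that the known rewards are linear, which we do not need.

\paragraph{Learning protocol, regret, and trajectory variances.}
In episode $k\in[K]$ the environment picks $s_1^k$, possibly adaptively. The learner follows a policy $\pi^k$ and visits $(s_h^k,a_h^k)_{h\in[H]}$. Let $\cF_{k,h}$ be the history up to and including $(s_h^k,a_h^k)$. We abbreviate
\[
\bphi_{k,h}=\bphi(s_h^k,a_h^k),\qquad \PP_{k,h}f=[\PP_hf](s_h^k,a_h^k),\qquad
\VV_{k,h}f=\PP_{k,h}f^2-(\PP_{k,h}f)^2 .
\]
The regret is $\Regret(K)=\sum_k(V_1^*-V_1^{\pi^k})(s_1^k)$. The trajectory variances are $\Var_K^*=\sum_{k,h}\VV_{k,h}V_{h+1}^*$ and $\Var_K^\pi=\sum_{k,h}\VV_{k,h}V_{h+1}^{\pi^k}$. We work with the stepwise minimum
\begin{equation}\label{eq:var}
\Var_K=\sum_{k=1}^K\sum_{h=1}^H\min\big\{\VV_{k,h}V_{h+1}^*,\ \VV_{k,h}V_{h+1}^{\pi^k}\big\}\le\min\{\Var_K^*,\Var_K^\pi\}.
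\end{equation}

\section{The Algorithm}\label{sec:algorithm}

We recall \algname{} \citep[Algorithm~1]{zhao2026}, leaving three positive parameters $\beta,\gamma,\kappa$ free. Set
\[
\lambda=H^{-2},\qquad \alpha^2=H^2/K,\qquad \iota=\max\{1,\ln(1+K^2/d)\}.
\]

\subsection{Weighted Regression and Monotone Value Estimates}

Given the weights $\bar\sigma_{i,h}$ of earlier episodes, define
\[
\bSigma_{k,h}=\lambda\Ib+\sum_{i<k}\bar\sigma_{i,h}^{-2}\bphi_{i,h}\bphi_{i,h}^\top,\qquad
\hat\wb_{k,h}(f)=\bSigma_{k,h}^{-1}\sum_{i<k}\bar\sigma_{i,h}^{-2}\bphi_{i,h}f(s_{h+1}^i).
\]
Episode $1$ is an \emph{update}. A later episode $k$ is an update if $\det\bSigma_{k,h}\ge2\det\bSigma_{j,h}$ for some $h$, where $j$ is the preceding update. Starting from $V_{k,H+1}=\check V_{k,H+1}=0$, for $h=H,\dots,1$ let
\begin{equation}\label{eq:Q}
\begin{aligned}
q_{k,h}&=r_h+\hat\wb_{k,h}(V_{k,h+1})^\top\bphi+\beta\|\bphi\|_{\bSigma_{k,h}^{-1}},
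&\qquad Q_{k,h}&=\min_{\text{updates }j\le k}[q_{j,h}]_{[0,H]},\\
\check q_{k,h}&=r_h+\hat\wb_{k,h}(\check V_{k,h+1})^\top\bphi-\beta\|\bphi\|_{\bSigma_{k,h}^{-1}},
&\check Q_{k,h}&=\max_{\text{updates }j\le k}[\check q_{j,h}]_{[0,H]},
\end{aligned}
\end{equation}
and let $V_{k,h}=\max_aQ_{k,h}(\cdot,a)$ and $\check V_{k,h}=\max_a\check Q_{k,h}(\cdot,a)$. This is the original recursion unrolled, since clipping commutes with minima and maxima. In particular, $V_{k,h}$ is nonincreasing and $\check V_{k,h}$ is nondecreasing in $k$. The policy $\pi^k$ is greedy for $Q_{k,h}$, with a fixed rule for ties.

\subsection{Variance Estimator and Parameters}

After choosing $a_h^k$, the algorithm computes $u_{k,h}=\|\bphi_{k,h}\|_{\bSigma_{k,h}^{-1}}$ and
\begin{align}
\bar\VV_{k,h}&=\Big[\big[\hat\wb_{k,h}(V_{k,h+1}^2)^\top\bphi_{k,h}\big]_{[0,H^2]}-\big[\hat\wb_{k,h}(V_{k,h+1})^\top\bphi_{k,h}\big]_{[0,H]}^2\Big]_{[0,H^2]},\nonumber\\
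E_{k,h}&=2\min\{2H\beta u_{k,h},\ H^2\},\nonumber\\
D_{k,h}&=\kappa\min\Big\{4\big(\hat\wb_{k,h}(V_{k,h+1}-\check V_{k,h+1})^\top\bphi_{k,h}+2\beta u_{k,h}\big)_+,\ H\Big\},\nonumber\\
\bar\sigma_{k,h}^2&=\max\big\{\bar\VV_{k,h}+E_{k,h}+D_{k,h}+\alpha^2,\ \gamma^2u_{k,h}\big\}.\label{eq:sigma}
\end{align}
We have substituted the original choices $\bar\beta=\beta$ and $\tilde\beta=2H\beta$ of the other two radii. The remaining parameters of \citet{zhao2026} are
\begin{equation}\label{eq:original}
\kappa=d^3H^2,\qquad \gamma^2=4d^3H^3\iota^2,\qquad
\beta=\sqrt d+1+2C_0\big(\iota\sqrt{d\iota_0}+\iota\iota_0\big),
\end{equation}
where $\iota_0=\ln(32(dHK)^4/\delta^5)$ and $C_0=12\sqrt{C_{\mathcal N}+2}+60(C_{\mathcal N}+2)$ for an absolute constant $C_{\mathcal N}>0$.

\section{Main Results}

The following theorem is proved in Appendices~\ref{app:concentration}--\ref{app:auxiliary}.

\begin{theorem}[Variance-Dependent Regret]\label{thm:main}
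Consider a linear MDP, let $\delta\in(0,1)$, and suppose that
\begin{equation}\label{eq:conditions}
\kappa\ge d^2H^2,\qquad \gamma^2\ge d^{5/2}H^2\iota,\qquad \beta\ge100\sqrt d\,\iota+2\ln(1/\delta).
\end{equation}
With probability at least $1-2\delta$, \algname{} satisfies
\begin{equation}\label{eq:main}
\Regret(K)\le17\beta\sqrt{dH\iota\,\Var_K}+60\,dH\iota\beta\,\big(170\kappa H\beta+\gamma^2\big).
\end{equation}
On every run it makes at most $3dH\iota$ updates and uses $\cO(d^4H^3\iota^2|\cA|K)$ arithmetic operations.
\end{theorem}

The parameters \eqref{eq:original} satisfy \eqref{eq:conditions}, because $C_0>120$ and $\iota_0\ge\max\{1,\ln(1/\delta)\}$. Substituting them into \eqref{eq:main} and using \eqref{eq:var} gives the original result.

\begin{corollary}[Main Theorem of \citealt{zhao2026}]\label{cor:original}
With the parameters \eqref{eq:original}, with probability at least $1-2\delta$,
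\begin{align*}
\Regret(K)&=\cO\Big(\beta\sqrt{dH\iota\cdot\min\{\Var_K^*,\Var_K^\pi\}}+d^4H^4\beta^2\iota+d^4H^4\beta\iota^3\Big)\\
&=\tO\Big(d\sqrt{H\cdot\min\{\Var_K^*,\Var_K^\pi\}}+d^5H^4\Big).
\end{align*}
There are $\cO(dH\iota)$ updates, and the running time is $\tO(d^4H^3|\cA|K)$.
\end{corollary}

\begin{remark}[Comparison with the Original Statement]
Corollary~\ref{cor:original} matches the original bound term by term. Its failure probability is $2\delta$ in place of $3\delta$.
\end{remark}

Substituting the smallest admissible parameters gives a better bound at the same computational cost.

\begin{corollary}[Smaller Additive Term]\label{cor:retuned}
If equality holds throughout \eqref{eq:conditions}, then with probability at least $1-2\delta$,
\[
\Regret(K)=\tO\big(d\sqrt{H\,\Var_K}+d^4H^4\big).
\]
\end{corollary}

\section{Overview of Key Techniques}

\subsection{Scalar Concentration with Pathwise Conditions}

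Up to a small bias, the error of the regression on a target $f$ is the scalar sum
\[
\sum_{i<k}c_i\big(f(s_{h+1}^i)-\PP_{i,h}f\big),\qquad c_i=\bar\sigma_{i,h}^{-2}\zb^\top\bphi_{i,h},
\]
for some $\zb$ with $\|\zb\|_{\bSigma_{k,h}}=1$. The weights force $|c_i|\le\gamma^{-2}$ and $\sum_ic_i^2\bar\sigma_{i,h}^2\le1$, which are the range and variance bounds that Freedman's inequality needs. The obstacle is that they hold only at a data-dependent $\zb$, and $f$ depends on the data too.

For martingale differences $X_i$ with conditional variances $v_i$, the product $\prod_i(1+X_i+X_i^2)/(1+v_i)$ is a positive martingale whatever the sizes of $X_i$ and $v_i$. Its logarithm is globally Lipschitz in $X_i$ and $\sqrt{v_i}$. We can therefore bound it for all $(\zb,f)$ first and use the range and variance bounds afterwards, so nothing has to be truncated. Since $\zb$ and $f$ share one grid, their dimensions add. In the original proof they multiply, and this difference accounts for Corollary~\ref{cor:retuned}.

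\subsection{Predictable References}

The target has $\tO(d^3H)$ parameters, too many for a radius of $\tO(\sqrt d)$. We write it as
\[
V_{k,h+1}=V_{i,h+1}+(V_{k,h+1}-V_{i,h+1}),
\]
using a different split for each sample $i$. The first term is known before the sample is drawn, so it needs no cover, and $\bar\VV_{i,h}+E_{i,h}$ bounds its variance. For the second term we use the nesting
\[
\check V_{i,h+1}\le\check V_{k,h+1}\le V_{k,h+1}\le V_{i,h+1}.
\]
It bounds the variance by $HD_{i,h}/\kappa$, which is small enough to pay for the cover. The same nesting handles the pessimistic target. The squared target is included because $x\mapsto x^2/(2H)$ is nondecreasing and $1$-Lipschitz on $[0,H]$. No variance of the optimal value function enters this part of the proof.

\subsection{One Gap and One Martingale}

The regret is governed by $V_{k,h}-V_h^{\pi^k}$, and the weights also involve $V_{k,h}-\check V_{k,h}$. We track the maximum of the two, which obeys the same kind of one-step recursion as each of them. Summing that recursion with stage weights $H,H+1,\dots,2H-1$ leaves one spare copy of every expected gap. Half of the spare total absorbs the martingale variance, and the other half controls the weights. Finally, $u_{k,h}\le\bar\sigma_{k,h}$ always holds, so the bonuses can be summed without clipping them or classifying the episodes.

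\section{Conclusion and Future Work}

We proved the guarantee of \algname{} from Ville's inequality and elementary linear algebra, and reduced its additive term to $\tO(d^4H^4)$ by retuning. In our proof the size of that term is driven by the $\tO(d^3H)$ parameters of a value estimate, through the conditions on $\kappa$ and $\gamma$. It would be interesting to find monotone estimates with a shorter description, since the same argument should then give a smaller additive term.

\appendix

\section{Concentration Analysis}\label{app:concentration}

Assume \eqref{eq:conditions} from now on, and let $\psi(x)=x^2/(2H)$. Call the pair $(k,h)$ \emph{accurate} if
\[
\|\hat\wb_{k,h}(f)-\wb_h(f)\|_{\bSigma_{k,h}}\le\beta
\quad\text{for each target } f\in\{V_{k,h+1},\ \check V_{k,h+1},\ \psi(V_{k,h+1})\}.
\]
By Cauchy--Schwarz, each target of an accurate pair satisfies
\begin{equation}\label{eq:pointwise}
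|\hat\wb_{k,h}(f)^\top\bphi-\PP_hf|\le\beta\|\bphi\|_{\bSigma_{k,h}^{-1}}.
\end{equation}
In this appendix, pairs are ordered as the estimates are computed: by increasing $k$, and by decreasing $h$ within an episode.

\subsection{Consequences of Accuracy}

\begin{lemma}[Optimism and Size of the Weights]\label{lem:consequences}
Suppose that $(k,h)$ and all earlier pairs are accurate. Then $\check V_{k,h}\le V_h^*\le V_{k,h}$ and
\begin{equation}\label{eq:chain}
r_h+\PP_h\check V_{k,h+1}-2\beta\|\bphi\|_{\bSigma_{k,h}^{-1}}
\le\check q_{k,h}\le Q_h^*\le q_{k,h}
\le r_h+\PP_hV_{k,h+1}+2\beta\|\bphi\|_{\bSigma_{k,h}^{-1}}.
\end{equation}
Moreover, with $\Delta_{k,h}=\PP_{k,h}(V_{k,h+1}-\check V_{k,h+1})\in[0,H]$,
\begin{equation}\label{eq:weights}
\VV_{k,h}V_{k,h+1}+\kappa\Delta_{k,h}\le\bar\sigma_{k,h}^2
\le\VV_{k,h}V_{k,h+1}+4\kappa\Delta_{k,h}+(24\kappa\beta+\gamma^2)u_{k,h}+\alpha^2.
\end{equation}
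\end{lemma}

\begin{proof}
The bounds $\check V_{k,h+1}\le V_{h+1}^*\le V_{k,h+1}$, which are trivial for $h=H$, give \eqref{eq:chain} by \eqref{eq:pointwise}. In turn, \eqref{eq:chain} at the pairs $(j,h)$ with $j\le k$ gives $\check V_{k,h}\le V_h^*\le V_{k,h}$ by \eqref{eq:Q}. So the first two claims propagate along the order.

For \eqref{eq:weights}, drop the indices and write $V=V_{k,h+1}$. By \eqref{eq:pointwise} for $\psi(V)$ and $V$, the two inner terms of $\bar\VV$ are within $\min\{2H\beta u,H^2\}$ of $\PP V^2$ and $(\PP V)^2$, respectively. Hence $|\bar\VV-\VV V|\le E$, and
\[
\VV V\le\bar\VV+E\le\VV V+8H\beta u .
\]
By \eqref{eq:pointwise} for $V$ and $\check V$, the argument of $(\cdot)_+$ in $D$ lies in $[\Delta,\Delta+4\beta u]$. Since $0\le\Delta\le H$,
\[
\kappa\Delta\le D\le4\kappa\Delta+16\kappa\beta u .
\]
Insert both displays into \eqref{eq:sigma} and use $H\le\kappa$.
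\end{proof}

\subsection{Accuracy with High Probability}

\begin{lemma}[All Pairs Are Accurate]\label{lem:accuracy}
If $K\ge d^3H^3\beta^2\iota$, then with probability at least $1-\delta$ every pair is accurate.
\end{lemma}

\begin{proof}
The hypothesis gives $K\ge10^4d^3H^3\iota$ and $\ln K\le\iota$. At stage $H$ all targets vanish, so only $h<H$ needs attention.

\medskip\noindent\textbf{Step 1: The martingales.}
Let $m=\lfloor3dH\iota\rfloor$ and $R=K^3$. Fix $h<H$. For $\btheta=(\wb_j,\Ab_j)_{j\le m}$, where $\wb_j\in\RR^d$ and $\Ab_j\in\RR^{d\times d}$ have entries in $[-R,R]$, define the functions of the state
\[
V_\btheta=\max_a\min_j\big[r_{h+1}+\wb_j^\top\bphi+\|\Ab_j\bphi\|_2\big]_{[0,H]},\qquad
\check V_\btheta=\max_a\max_j\big[r_{h+1}+\wb_j^\top\bphi-\|\Ab_j\bphi\|_2\big]_{[0,H]}.
\]
Every $V_{k,h+1}$ is some $V_\btheta$, and every $\check V_{k,h+1}$ is some $\check V_\btheta$. Indeed, there are at most $m$ updates by Lemma~\ref{lem:determinant}, and terms may be repeated. The regression vectors in \eqref{eq:Q} have norm at most $KH/(\lambda\alpha^2)=HK^2\le R$, and the matrices $\beta\bSigma_{j,h+1}^{-1/2}$ have operator norm at most $\beta H\le R$.

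Let $(f_\btheta,g_i)$ be any one of
\[
(V_\btheta,\ V_{i,h+1}),\qquad(\check V_\btheta,\ V_{i,h+1}),\qquad\big(\psi(V_\btheta),\ \psi(V_{i,h+1})\big).
\]
For $\zb\in[-R,R]^d$ and $i<K$, put $c_i(\zb)=\bar\sigma_{i,h}^{-2}\zb^\top\bphi_{i,h}$ and $\xi_i(f)=f(s_{h+1}^i)-\PP_{i,h}f$, and define
\[
X_i(\zb)=c_i(\zb)\,\xi_i(g_i),\qquad Y_i(\zb,\btheta)=c_i(\zb)\,\xi_i(f_\btheta-g_i).
\]
Both $c_i(\zb)$ and $g_i$ are determined by $\cF_{i,h}$. For fixed parameters, $X_i$ and $Y_i$ are therefore martingale differences, with conditional variances $c_i(\zb)^2\VV_{i,h}g_i$ and $c_i(\zb)^2\VV_{i,h}(f_\btheta-g_i)$.

The factor $c_i$ is $dK$-Lipschitz and bounded by $dKR$. The factors $\xi_i$ are bounded by $2H$ and are $4d$-Lipschitz, because $f_\btheta(s)$ is $2d$-Lipschitz. So $X_i$ and $Y_i$ have Lipschitz constant at most $6d^2HKR\le K^5=:L$. This holds for every value of $s_{h+1}^i$, so by the triangle inequality in $L^2$ it also holds for the conditional standard deviations.

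Apply Lemma~\ref{lem:freedman} with $\delta'=\delta/(6H)$ to each of these at most $6H$ families. The numbers of parameters and the step sizes are
\[
p_X=d,\quad\eta_X=\sqrt d,\qquad\qquad p_Y=d+m(d+d^2)\le7d^3H\iota,\quad\eta_Y=d^{5/2}H\iota .
\]
In both cases $1\le\eta\le K/3$, so $\ln\lceil3K\eta LR\rceil\le\ln K^{10}\le10\iota$. Also $\ln(e/\delta')\le\iota+\ln(1/\delta)$. With probability at least $1-\delta$ all these applications succeed, and we fix such an outcome.

\medskip\noindent\textbf{Step 2: The induction.}
Suppose that all pairs before $(k,h)$ are accurate. Write a given target of $(k,h)$ as $f=f_\btheta$, and let $g_i$ be its reference from Step~1. For $i<k$, monotonicity and Lemma~\ref{lem:consequences} at $(k,h+1)$ give
\[
\check V_{i,h+1}\le\check V_{k,h+1}\le V_{k,h+1}\le V_{i,h+1}.
\]
The map $\psi$ is nondecreasing and $1$-Lipschitz on $[0,H]$. It does not increase variances, since $\Var(Z)=\frac12\EE(Z-Z')^2$ for an independent copy $Z'$. For each of the three targets we thus have
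\[
0\le g_i-f\le V_{i,h+1}-\check V_{i,h+1}\le H,\qquad \VV_{i,h}g_i\le\VV_{i,h}V_{i,h+1}.
\]
The lower bound in \eqref{eq:weights} at $(i,h)$ now yields
\begin{equation}\label{eq:variances}
\VV_{i,h}g_i\le\bar\sigma_{i,h}^2,\qquad
\VV_{i,h}(f-g_i)\le\PP_{i,h}(g_i-f)^2\le H\Delta_{i,h}\le\frac H\kappa\,\bar\sigma_{i,h}^2 .
\end{equation}

Let $\eb=\hat\wb_{k,h}(f)-\wb_h(f)$, which we may assume is nonzero, and let $\zb=\eb/\|\eb\|_{\bSigma_{k,h}}$. Then $\|\zb\|_2\le\lambda^{-1/2}=H\le R$. The definition of $\hat\wb_{k,h}$ gives $\bSigma_{k,h}\eb=\sum_{i<k}\bar\sigma_{i,h}^{-2}\bphi_{i,h}\xi_i(f)-\lambda\wb_h(f)$. Take the inner product with $\zb$ and use $\|\wb_h(f)\|_2\le H\sqrt d$ to get
\begin{equation}\label{eq:error}
\|\eb\|_{\bSigma_{k,h}}\le\sum_{i<k}X_i(\zb)+\sum_{i<k}Y_i(\zb,\btheta)+\sqrt d .
\end{equation}
Since $\|\zb\|_{\bSigma_{i,h}}\le\|\zb\|_{\bSigma_{k,h}}=1$, Cauchy--Schwarz and \eqref{eq:sigma} give
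\[
|c_i(\zb)|\le\frac{u_{i,h}}{\bar\sigma_{i,h}^2}\le\frac1{\gamma^2},\qquad
\sum_{i<k}c_i(\zb)^2\bar\sigma_{i,h}^2=\zb^\top(\bSigma_{k,h}-\lambda\Ib)\zb\le1 .
\]
Both $g_i$ and $g_i-f$ take values in $[0,H]$, so the first bound shows that $|X_i|,|Y_i|\le H/\gamma^2\le1/\eta_Y\le1/\eta_X$. By the second bound and \eqref{eq:variances}, the conditional variances sum to at most $1$ for $X$ and at most $H/\kappa$ for $Y$. The inequalities fixed in Step~1 therefore apply at $(\zb,\btheta)$:
\begin{align*}
\sum_{i<k}X_i(\zb)&\le\eta_X+\frac{10d\iota}{\eta_X}+\iota+\ln\frac1\delta\le12\sqrt d\,\iota+\ln\frac1\delta,\\
\sum_{i<k}Y_i(\zb,\btheta)&\le\frac{\eta_YH}{\kappa}+\frac{70d^3H\iota^2}{\eta_Y}+\iota+\ln\frac1\delta\le72\sqrt d\,\iota+\ln\frac1\delta,
\end{align*}
where the last step uses $\kappa\ge d^2H^2$. By \eqref{eq:error}, $\|\eb\|_{\bSigma_{k,h}}\le85\sqrt d\,\iota+2\ln(1/\delta)\le\beta$. Hence $(k,h)$ is accurate.
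\end{proof}

\section{Regret Analysis and Proof of Theorem~\ref{thm:main}}\label{app:regret}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $K<d^3H^3\beta^2\iota$, then $\Regret(K)\le HK\le dH^2\kappa\beta^2\iota$ and \eqref{eq:main} holds. In Steps~1--3 we may therefore assume the hypothesis of Lemma~\ref{lem:accuracy}. Define
\begin{gather*}
G_{k,h}=V_{k,h}-\min\{\check V_{k,h},V_h^{\pi^k}\},\qquad
S=\sum_{k,h}\PP_{k,h}G_{k,h+1},\qquad U=\sum_{k,h}u_{k,h},\\
M_{k,h}=(H+h)\big(\PP_{k,h}G_{k,h+1}-G_{k,h+1}(s_{h+1}^k)\big).
\end{gather*}
The functions $G_{k,h}$ are bounded and are determined before episode $k$, so the $M_{k,h}$ are martingale differences in chronological order. Apply Lemma~\ref{lem:freedman} to them with $p=0$, $\eta=1/(8H^3)$ and $\delta'=\delta$. With probability at least $1-2\delta$, its conclusion holds and all pairs are accurate. Fix such an outcome. By Lemma~\ref{lem:consequences}, $0\le G_{k,h}\le H$ and $\Regret(K)\le\sum_kG_{k,1}(s_1^k)$.

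\medskip\noindent\textbf{Step 1: The one-step recursion.}
Let $j\le k$ be the latest update, so that episodes $j$ and $k$ have the same value estimates. By \eqref{eq:chain}, $q_{j,h}\ge0$ and $\check q_{j,h}\le H$. Hence $Q_{k,h}\le q_{j,h}$ and $\check Q_{k,h}\ge\check q_{j,h}$. Lemma~\ref{lem:determinant} gives $2\|\bphi_{k,h}\|_{\bSigma_{j,h}^{-1}}\le2\sqrt2\,u_{k,h}\le3u_{k,h}$. Write $r=r_h(s_h^k,a_h^k)$. Since $a_h^k$ is greedy, \eqref{eq:chain} at $(j,h)$ and the Bellman equation give
\begin{align*}
V_{k,h}(s_h^k)&\le r+\PP_{k,h}V_{k,h+1}+3\beta u_{k,h},\\
\check V_{k,h}(s_h^k)&\ge r+\PP_{k,h}\check V_{k,h+1}-3\beta u_{k,h},\\
V_h^{\pi^k}(s_h^k)&=r+\PP_{k,h}V_{h+1}^{\pi^k}.
\end{align*}
Subtracting each of the last two lines from the first shows that
\begin{equation}\label{eq:recursion}
G_{k,h}(s_h^k)\le\PP_{k,h}G_{k,h+1}+6\beta u_{k,h}.
\end{equation}

\medskip\noindent\textbf{Step 2: Weighted telescoping.}
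Multiply \eqref{eq:recursion} by $H+h-1\le2H$ and rearrange:
\[
(H+h-1)G_{k,h}(s_h^k)-(H+h)G_{k,h+1}(s_{h+1}^k)+\PP_{k,h}G_{k,h+1}\le M_{k,h}+12H\beta u_{k,h}.
\]
Since $G_{k,H+1}=0$, summing over $h$ and $k$ gives $H\,\Regret(K)+S\le\sum_{k,h}M_{k,h}+12H\beta U$. Now $M_{k,h}\le2H^2\le1/\eta$, and the conditional variance of $M_{k,h}$ is at most $4H^2\PP_{k,h}G_{k,h+1}^2\le4H^3\PP_{k,h}G_{k,h+1}$. Thus $\sum_{k,h}M_{k,h}\le S/2+8H^3\ln(e/\delta)$. As $\ln(e/\delta)\le\beta$, we obtain
\begin{equation}\label{eq:both}
H\,\Regret(K)+S/2\le12H\beta\,(U+H^2).
\end{equation}
Both terms on the left are nonnegative, so this bounds each of them.

\medskip\noindent\textbf{Step 3: The bonus sum.}
For $W\in\{V_{h+1}^*,V_{h+1}^{\pi^k}\}$ we have $0\le V_{k,h+1}-W\le G_{k,h+1}$, and so
\[
\VV_{k,h}V_{k,h+1}-\VV_{k,h}W\le\PP_{k,h}(V_{k,h+1}^2-W^2)\le2H\,\PP_{k,h}G_{k,h+1}.
\]
Also $\Delta_{k,h}\le\PP_{k,h}G_{k,h+1}$. Let $B=170\kappa H\beta+\gamma^2$. Summing the upper bound in \eqref{eq:weights} and then using \eqref{eq:both} gives
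\[
\sum_{k,h}\bar\sigma_{k,h}^2\le\Var_K+6\kappa S+(24\kappa\beta+\gamma^2)U+H^3\le\Var_K+B(U+H^2).
\]
By Cauchy--Schwarz and Lemma~\ref{lem:determinant},
\[
U^2\le\sum_{k,h}\frac{u_{k,h}^2}{\bar\sigma_{k,h}^2}\cdot\sum_{k,h}\bar\sigma_{k,h}^2\le2dH\iota\big(\Var_K+B(U+H^2)\big).
\]
If $U\ge H^2$, then $U^2\le2dH\iota\Var_K+4dH\iota BU$, and hence $U\le\sqrt{2dH\iota\Var_K}+4dH\iota B$. The last bound is also true if $U<H^2$, because $H^2\le B$. Now \eqref{eq:both} gives
\[
\Regret(K)\le12\beta(U+H^2)\le12\beta\big(\sqrt{2dH\iota\Var_K}+5dH\iota B\big),
\]
which implies \eqref{eq:main}.

\medskip\noindent\textbf{Step 4: Updates and running time.}
For every $K$, Lemma~\ref{lem:determinant} bounds the number of updates by $m=\lfloor3dH\iota\rfloor$. By \eqref{eq:Q}, and given access to $\bphi$ and $r_h$, evaluating $V_{k,h}$, $\check V_{k,h}$ or the greedy action at one state costs $\cO(md^2|\cA|)$. Maintain $\bSigma_{k,h}^{-1}$, $\det\bSigma_{k,h}$ and the three sums $\sum_{i<k}\bar\sigma_{i,h}^{-2}\bphi_{i,h}f(s_{h+1}^i)$ incrementally. With the rank-one formulas, each of the $KH$ steps then costs $\cO(md^2|\cA|)$. The targets change only at updates, and each update rebuilds the sums from at most $KH$ stored transitions. The total is $\cO(m^2d^2|\cA|KH)=\cO(d^4H^3\iota^2|\cA|K)$.
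\end{proof}

\section{Auxiliary Lemmas}\label{app:auxiliary}

\subsection{Martingale Concentration}

We use the inequality of \citet{ville1939}: a nonnegative martingale $(Z_t)$ with $Z_0=1$ satisfies $\Pr(\max_{t\le n}Z_t\ge x)\le1/x$ for all $x>0$.

\begin{lemma}[Uniform Freedman Inequality with a Pathwise Range Condition]\label{lem:freedman}
Let $\eta,L,R>0$ and $\delta'\in(0,1)$. For each $\btheta\in[-R,R]^p$, let $X_1(\btheta),\dots,X_n(\btheta)$ be square-integrable martingale differences for a filtration $(\cG_i)$, with conditional variances $v_i(\btheta)=\EE[X_i(\btheta)^2\mid\cG_{i-1}]$. Suppose that $X_i$ and $\sqrt{v_i}$ are $L$-Lipschitz in $\btheta$ on every sample path. Then, with probability at least $1-\delta'$,
\[
\sum_{i\le t}X_i(\btheta)\le\eta\sum_{i\le t}v_i(\btheta)+\frac{p\ln\lceil3n\eta LR\rceil+\ln(e/\delta')}{\eta}
\]
for all $t\le n$ and all $\btheta$ such that $X_i(\btheta)\le1/\eta$ for every $i\le t$. The case $p=0$ is that of a single sequence.
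\end{lemma}

\begin{proof}
Replacing $X_i$ by $\eta X_i$ and $L$ by $\eta L$, we may assume that $\eta=1$. Let
\[
\Phi_t(\btheta)=\sum_{i\le t}\ln\frac{1+X_i(\btheta)+X_i(\btheta)^2}{1+v_i(\btheta)} .
\]
Each fraction is positive and has conditional mean $1$, so $e^{\Phi_t(\btheta)}$ is a positive martingale started at $1$. The maps $x\mapsto\ln(1+x+x^2)$ and $y\mapsto\ln(1+y^2)$ are $2$-Lipschitz and $1$-Lipschitz on $\RR$, respectively, so $\Phi_t$ is $3nL$-Lipschitz. Divide $[-R,R]^p$ into $N=\lceil3nLR\rceil^p$ equal cubes. By Ville's inequality and a union bound, with probability at least $1-\delta'$ we have $\Phi_t\le\ln(N/\delta')$ at every center and for every $t$. Each point is within $1/(3nL)$ of a center, so then $\Phi_t\le\ln(eN/\delta')$ everywhere. Finally, use $x\le\ln(1+x+x^2)$ for $x\le1$ and $\ln(1+v)\le v$.
\end{proof}

\subsection{Determinant Bounds}

The following facts are standard \citep{abbasi2011}, and we include their proof.

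\begin{lemma}[Determinant Bounds]\label{lem:determinant}
Under \eqref{eq:conditions}, every run has at most $3dH\iota$ updates and satisfies $\sum_{k,h}u_{k,h}^2/\bar\sigma_{k,h}^2\le2dH\iota$. If $j\le k$ is the latest update, then $\bSigma_{k,h}\preceq2\bSigma_{j,h}$ for all $h$.
\end{lemma}

\begin{proof}
Let $\Psi_k=\sum_h\ln\det(\bSigma_{k,h}/\lambda)$. Each summand is nondecreasing in $k$, and $\Psi_1=0$. Since $\bar\sigma_{i,h}\ge\alpha$, the trace of $\bSigma_{K+1,h}/\lambda$ is at most $d+K^2$. The AM--GM inequality then gives $\Psi_{K+1}\le dH\iota$. Between consecutive updates $\Psi$ grows by at least $\ln2$, so there are at most $1+dH\iota/\ln2\le3dH\iota$ updates.

Next, $y_{k,h}=u_{k,h}^2/\bar\sigma_{k,h}^2$ satisfies $y_{k,h}\le u_{k,h}/\gamma^2\le H/\gamma^2\le1$, and $\det\bSigma_{k+1,h}=(1+y_{k,h})\det\bSigma_{k,h}$. Hence $\sum_{k,h}y_{k,h}\le2\sum_{k,h}\ln(1+y_{k,h})=2\Psi_{K+1}\le2dH\iota$.

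Finally, the eigenvalues of $\bSigma_{j,h}^{-1/2}\bSigma_{k,h}\bSigma_{j,h}^{-1/2}$ are at least $1$, and their product is less than $2$ by the update rule. So each of them is less than $2$.
\end{proof}

\end{document}
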